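# A FINITE ANSWER VOCABULARY SETS A SHARP LIMIT ON FULL REVERSAL CYCLES UNDER ACCURACY-OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When repeated language model calls are stopped to maximize label accuracy net of cost, a falling price can turn a positive treatment effect negative and then restore it. The known construction with $N$ such cycles needs a true effect below $2^{-N}$, and its pipeline observes treatment. We determine how far this can be improved with a fixed vocabulary of $K$ answer words. Calls are conditionally independent, and each has the correct meaning with probability at least a fixed $1-s>1/2$. Decoding uses the true posterior, and no covariate other than treatment is observed. A cycle is *full* if the reported effect falls from at least half the true effect $\delta$ to below zero and then recovers to that level. As $\delta\to0$, the largest number of full cycles is $(V+o(1))\log^K(1/\delta)$, where $V$ is the explicit volume of a region from Schwarz's theory of sequential tests. Hiding treatment from both the decoder and the stopping rule only replaces $V$ by $V/2$. The upper bounds hold for every population in the model, with or without a call cap. The matching examples have finitely many record types, a cap of $O(\log(1/\delta))$ calls, an exactly valid first call, and strictly increasing accuracy. The smallest cap that permits $N$ sign cycles of any size is $\Theta(N^{1/K})$. For yes/no answers it is asymptotic to $2\sqrt N$, or to $2\sqrt{2N}$ when treatment is hidden.

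## 1 INTRODUCTION

Suppose a research team sends the written responses from a randomized trial to an annotation service. The service asks a language model for a one word verdict on each response, and it repeats the question for as long as the expected gain in accuracy covers the price of a call. The price keeps falling, and the team keeps rerunning its analysis. How many times can the finding disappear and come back?

Anonymous (2026) showed that any finite number of times is possible. Their construction leaves two grounds for reassurance. Its $N$ cycles require a true effect $\delta<1/[(N+1)2^N+1]$, so it yields fewer than $\log_2(1/\delta)$ cycles. Its pipeline also observes treatment, and in their experiments a stopping rule shared by the arms never reversed the effect. One might conclude that repeated reversals need exponentially small effects, and that blinding the service prevents them.

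We show that both conclusions are false, and we find the correct limits. With $K$ answer words, the largest effect that can go through $N$ full cycles is
$$\exp\{-(1+o(1))(N/V)^{1/K}\}$$
for an explicit constant $V$. Yes/no answers therefore already allow an effect of $\exp\{-\Theta(\sqrt N)\}$. No fixed vocabulary and error bound allow polynomial decay in $N$. A blind pipeline can produce asymptotically half as many cycles as one that observes treatment.

The limit comes from counting. An optimal policy need only know how often each word has appeared, and each vector of counts switches from stopping to continuing at a single price. A switch can move the effect by about $\delta$ only if its count vector is plausible under both truths. There are about $V\log^K(1/\delta)$ such vectors, and a cycle uses two switches. The main work is to build one population in which almost every one of these vectors takes part in a cycle.

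Section 2 gives the model and a small blind example. Section 3 states the law for full cycles and shows when blinding helps. Section 4 finds the smallest call cap, and Section 5 describes the construction. Related work and all proofs are in the appendices.

We keep the formal assumptions of Anonymous (2026): a fixed response kernel, calls that are independent given the record, answers better than chance on every record, and a true posterior decoder. The vocabulary and the error bound stay fixed in every limit.

## 2 A FIXED VOCABULARY AND THE INDEX OF A STATE

The vocabulary consists of a set $\mathcal R_0$ of $k_0\ge1$ words with negative meaning and a set $\mathcal R_1$ of $k_1\ge1$ words with positive meaning. Put $K=k_0+k_1$. Fix $0<s<1/2$, and write $t=1-s$ and $\eta=1-2s$. Implicit constants may depend on $s,k_0,k_1$.

A *population* is a law of $(D,X,Q)$. Treatment $D$ is a fair bit, the truth $X$ is binary, and the response vector $Q$ is a distribution on the vocabulary with
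$$Q(\mathcal R_X)\ge 1-s\quad\text{almost surely.}\tag{1}$$
Given $(D,X,Q)$, the answers $R_1,R_2,\dots$ are independent draws from $Q$.

An *aware* pipeline observes $D$ and the answers. A *blind* pipeline observes only the answers. We set $M=2$ in the first case and $M=1$ in the second. The label $G_j$ is the more probable value of $X$ given the pipeline's information after $j$ calls. A tie keeps the previous label, with $G_0=0$.

A policy is a possibly randomized stopping time $1\le\tau\le T$ with finite mean. The cap $T$ may be infinite. A policy is optimal at price $c>0$ if it maximizes
$$J_c(\tau)=\Pr(G_\tau=X)-c\,\mathbb E(\tau-1).$$
With $a=2(2D-1)$, the true and released effects are the differences in arm means
$$\Delta^*=\mathbb E[aX],\qquad \Delta_\tau=\mathbb E[aG_\tau].$$

**Definition 2.1 (Sign cycles and full cycles).** Fix a population with $\Delta^*>0$ and a cap. Prices $c_0>c_1>\dots>c_{2N}>0$ give $N$ *sign cycles* if every optimal policy at $c_i$ has $\Delta_\tau>0$ for even $i$ and $\Delta_\tau<0$ for odd $i$. The cycles are *full* if also $\Delta_\tau\ge\Delta^*/2$ for even $i$.

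The cycles of Anonymous (2026, Theorem C.2) return exactly to $\Delta^*$, so they are full.

**A blind cycle with three calls.** A rearrangement of their three call construction already works without observing treatment. Take yes/no answers and $T=3$. Treated records are half positive and answer correctly with probability $.6$. Control records are 40 percent positive and always answer correctly. Then $\Delta_1=\Delta^*=.10$.

The only useful continuation buys a second answer and then a third if the first two disagree. It gains $.012$ in pooled accuracy, whether it is used after a first yes or after a first no. It costs $.57$ calls per record after yes and $.67$ after no. For $.012/.67<c<.012/.57$, the optimum therefore revises only positive labels, and it releases the effect $-.02$. Above and below this interval it releases $.10$.

**States and indices.** The *state* $Z_j$ is the vector $n$ of word counts after $j$ calls, together with $D$ if the pipeline is aware. The posterior law of $(D,X,Q)$ depends on the history only through the state. For a state $z$, let $|z|$ be its number of answers, and let $u$ and $v$ be its numbers of positive and negative answers. Write
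$$P(z)=\Pr(Z_{|z|}=z),\qquad e(z)=\min_x\Pr(X=x\mid z).$$
States with $P(z)=0$ are ignored.

A *continuation* from $z$ makes $1\le\sigma\le T-|z|$ further calls and then guesses a label $g$. The *index* of $z$ is the best gain in accuracy per call:
$$\gamma(z)=\sup_{(\sigma,g)}\frac{e(z)-\Pr(g\ne X\mid z)}{\mathbb E[\sigma\mid z]},\tag{2}$$
with $\gamma(z)=0$ when $|z|=T$. Randomized continuations do not increase this ratio. Continuing is strictly better than stopping exactly when $c<\gamma(z)$.

## 3 THE NUMBER OF FULL CYCLES ALONG A FALLING PRICE

Let $\mathrm{kl}$ denote Bernoulli relative entropy. For a vector $n\in[0,\infty)^K$ with positive and negative totals $u,v$, define
$$I(p)=\max\{\mathrm{kl}(p\|s),\mathrm{kl}(p\|t)\},\qquad \Phi(n)=(u+v)\,I\!\left(\frac u{u+v}\right),$$
with $\Phi(0)=0$. The set $\{\Phi\le1\}$ is a convex body. Integrating over vectors with given totals, and then over $u+v$, gives its volume:
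$$V=\frac1{K\,(k_0-1)!\,(k_1-1)!}\int_0^1\frac{p^{k_1-1}(1-p)^{k_0-1}}{I(p)^K}\,dp.\tag{3}$$
For yes/no answers, $V=\int_{1/2}^1\mathrm{kl}(p\|s)^{-2}dp$.

Let $N_M(\delta)$ be the largest number of full cycles over all caps and all populations with $\Delta^*=\delta$. Put $L=\log(1/\delta)$.

**Theorem 3.1 (Sharp count of full cycles).** *For fixed $s$, a fixed vocabulary, and $M\in\{1,2\}$,*
$$N_M(\delta)=\left(\frac{MV}2+o(1)\right)L^K\qquad(\delta\downarrow0).$$

*(a) Every population with $\Delta^*\ge\delta$, under any finite or infinite cap, has at most $\frac{MV}2L^K+O(L^{K-1}\log L)$ full cycles.*

*(b) There are populations with finitely many record types and $\Delta_1=\Delta^*=\delta$ that have $(\frac{MV}2-o(1))L^K$ full cycles under a cap $T=O(L)$. Every optimal policy releases exactly $\delta$ at the even prices and less than $-\delta$ at the odd prices. Accuracy strictly increases from each price to the next.*

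Inverting the theorem, the supremum of the effects that permit $N$ full cycles is
$$\exp\left\{-(1+o(1))\left(\frac{2N}{MV}\right)^{1/K}\right\}.$$
The fraction $1/2$ in Definition 2.1 does not affect this law. The proofs work for any fixed fraction in $(0,1]$.

The exponent counts words, including words with the same meaning. Adding *neutral* to $\{\textit{negative},\textit{positive}\}$ raises the worst case from order $L^2$ to order $L^3$, even if *neutral* is coded as negative.

### 3.1 When hiding treatment helps

Say that a population has *imbalance at most* $\xi\in(0,1]$ if $|2\Pr(D=1\mid X,Q)-1|\le\xi$ almost surely.

**Corollary 3.2 (Cycles under limited imbalance).** *Restrict to populations with $\Delta^*=\delta$ and imbalance at most $\xi$. For a blind pipeline, the largest number of full cycles is $(V/2+o(1))\log^K(\xi/\delta)$ as $\xi/\delta\to\infty$. For an aware pipeline, it remains $(V+o(1))\log^K(1/\delta)$ as $\delta\downarrow0$, uniformly over $\xi\ge4\delta$.*

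Blinding therefore helps most when the imbalance is not much larger than the effect itself. Any fixed positive imbalance, however small, leaves the blind count of Theorem 3.1 unchanged to first order.

## 4 THE SMALLEST CAP THAT SUSTAINS THE CYCLES

Anonymous (2026, Corollary 3.2) proves that some finite cap sustains $N$ sign cycles but does not determine the smallest one. Let $T_M(N)$ be the smallest cap under which some population has $N$ sign cycles. Here the swings may have any size.

**Theorem 4.1 (Minimum call cap).** *For fixed $s$ and a fixed vocabulary, $T_M(N)=\Theta(N^{1/K})$. For $K=2$,*
$$T_M(N)=(1+o(1))\sqrt{8N/M}.$$
*Both statements remain true if the cycles must be full, the first call must satisfy $\Delta_1=\Delta^*$, and the population must have finitely many types.*

The constant for yes/no answers does not depend on $s$. In that case the final label is a threshold in the number of yes answers, and calls are useless once the outcome is decided. The undecided count vectors form a rectangle with at most $(T+1)^2/4$ points. Our construction uses almost that many.

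## 5 TURNING TIES INTO REVERSALS

We start from a population with a symmetry $\iota$ that preserves accuracy and cost but negates the effect. Its states come in pairs that have equal indices and move the effect in opposite directions.

A *pure* record with truth $x$ has $Q$ uniform on $\mathcal R_x$. A *noisy* record is generated as follows. Draw $X$ fairly, and draw $\theta$ uniformly from $\Theta_X$, where $\Theta_0=[0,s]$ and $\Theta_1=[t,1]$. Independently draw $\pi^0$ and $\pi^1$ uniformly from the probability simplices on $\mathcal R_0$ and $\mathcal R_1$. Set $Q=\theta\pi^1+(1-\theta)\pi^0$. When $K\ge3$, number the words so that words 1 and 2 have the same meaning.

| Design | Pipeline | Noisy mass | Arm of a noisy record | Symmetry $\iota$ |
|---|---|---|---|---|
| A | aware | $1/2$ | independent fair bit | swap the arms |
| B | blind, $K\ge3$ | $1/2$ | $D=\mathbf 1\{Q_1>Q_2\}$ | swap the arms and words 1, 2 |
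| C | blind, $K=2$ | $1/4$ | $D=1$ | swap the words and complement $X$ |

Fill the rest of each arm with pure records, half of each truth. We call the result the *reference population*.

A state is *mixed* if $u,v\ge1$ and *unanimous* otherwise. It is *diagonal* if $u=v$. Only noisy records reach mixed states. The reference index and posterior error of a mixed state depend only on $(u,v)$ (Lemma C.1), and we denote them by $\gamma^\circ(u,v)$ and $e^\circ(u,v)$.

An ordering of $u$ positive and $v$ negative meanings is *admissible* if its first two entries differ and every proper prefix of length at least two has reference index above $\gamma^\circ(u,v)$. Let $r(u,v)$ be the fraction of orderings that are admissible. In the reference population, define
$$\omega(z)=\min_d\Pr(D=d\mid z),\qquad \rho(z)=r(u,v)\,P(z)\,\{\gamma^\circ(u,v)-4\omega(z)e^\circ(u,v)\}.\tag{4}$$
At mixed states, $\omega=0$ in designs A and C. Finally, let $h$ be the least positive integer with $(s/t)^h<\eta/T$.

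**Proposition 5.1 (One full cycle for each pair of states).** *There is a constant $T_0$, depending only on $s$ and the vocabulary, with the following property in each design. Let $T\ge T_0$ be odd and let $0<\delta<T^{-2K}/12$. Let $\mathcal G$ be a nonempty $\iota$ invariant set of mixed states, each satisfying*
$$|z|<T,\qquad |u-v|\ge h,\qquad \rho(z)>\delta.$$
*Then some population with finitely many types and $\Delta_1=\Delta^*=\delta$ has $|\mathcal G|/2$ full cycles under cap $T$. Every optimal effect equals $\delta$ at the even prices and is below $-\delta$ at the odd prices, and accuracy strictly increases. In design A, the imbalance is at most $4\delta$.*

The proof makes three changes to the reference population. A small symmetric perturbation gives each pair its own index. A transfer between pure types then creates the true effect while preserving the symmetry of the policy. The last perturbation changes the relation between truth and answers, but leaves the law of everything observable unchanged. It turns the objective into
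$$J_c(\tau)-\alpha\Delta_\tau+\text{constant}$$
for a small $\alpha>0$. A provider that maximizes only accuracy net of cost then resolves every former tie in favor of the smallest effect.

**Scope.** These are worst case results, and they say nothing about how common reversals are in deployed systems. The examples use finite caps, and we do not prove that the constant in Theorem 3.1 is attained with $T=\infty$. The perturbations are not quantified, so the negative price windows can be very narrow. Appendix F shows that some narrowing is unavoidable.

## A RELATED WORK

The model, the reversal phenomenon, and the idea of unbalancing two mirror routes come from Anonymous (2026). So does the use of pure records to alter a route's cost, and the use of a maximal inequality to bound label revisions. That paper proves its exponential restriction on $\delta$ only for its own family of cycles. Theorem 3.1 gives the restriction for all populations on a fixed vocabulary and attains it.

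Schwarz (1962) found the limiting shape of Bayes continuation regions as the sampling cost vanishes, and Fortus (1979) extended that analysis. The body $\{\Phi\le1\}$ is Schwarz's region for testing $\theta\le s$ against $\theta\ge1-s$ with an indifference zone, written in word counts. Here its scale is set by the treatment effect, and its volume counts switches along the whole price path.

Pabbaraju et al. (2026) give the switching prices for two symmetric Bernoulli hypotheses. Brown et al. (1979) and Ekström & Wang (2022) study the monotone structure of composite tests at a fixed price. The threshold argument in Appendix B.3 is an elementary instance of that structure. The ratio (2) is an index of the kind introduced by Gittins (1979). Selecting among optima by a small change of objective is a standard device in linear programming (Mangasarian & Meyer, 1979). We realize that change by perturbing the population.

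Stopping rules for repeated model calls include those of Aggarwal et al. (2023) and Huang et al. (2026). The gap between accurate classification and accurate prevalence estimates is the subject of quantification research (Forman, 2008).

## B THE INDEX POLICY AND THE UPPER BOUNDS

### B.1 Four facts about indices

Put $\kappa=\mathrm{kl}(1/2\|s)$, and write $|n|$ for the sum of the entries of $n$. Then
$$\kappa|n|\le\Phi(n)\le|n|\log(1/s).\tag{5}$$

**Lemma B.1.** *The following hold in every population.*

1. *The policy $\tau_c=\inf\{j\ge1:\gamma(Z_j)\le c\}$ is optimal at price $c$. If $T<\infty$, a policy is optimal exactly when, almost surely, it continues at reached states with $\gamma>c$ and stops at reached states with $\gamma<c$.*
2. *Let $T<\infty$ and $c'<c$. If $\tau$ is optimal at $c$, $\tau'$ is optimal at $c'$, and their effects differ, then $\tau'$ is strictly more accurate.*
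3. *We have $\gamma(z)\le e(z)$. If an integer $1\le\ell\le T-|z|$ satisfies $\exp(-\kappa\ell)\le e(z)/2$, then $\gamma(z)\ge e(z)/(2\ell)$.*
4. *Given any history ending in $z$, the probability that the posterior later reaches or passes $1/2$ is at most $2e(z)$. This also bounds the probability that the label ever changes.*

*Proof.* For finite $T$, the supremum in (2) is a maximum over finitely many rules. The best continuation is better than, equal to, or worse than stopping according to the sign of $\gamma-c$. Backward induction gives part 1.

For $T=\infty$ we use the following theorem (Chow et al., 1971, Chapter 4). If an adapted integrable reward sequence is bounded above and tends to $-\infty$, then the first time it equals its Snell envelope is optimal. Our reward is $1-e(Z_j)-c(j-1)$, and its envelope exceeds it exactly when $\gamma(Z_j)>c$.

For part 2, run both policies on the same answers. Whenever $\tau$ continues, $\gamma\ge c>c'$, so $\tau\le\tau'$. Different effects force $\Pr(\tau<\tau')>0$. Optimality at $c'$ makes the gain in accuracy at least $c'\mathbb E(\tau'-\tau)>0$.

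The first bound in part 3 follows from $\sigma\ge1$. For the second, guess the majority meaning of $\ell$ fresh answers. By (1) and the Chernoff bound, this guess errs with probability at most $\exp(-\kappa\ell)$ on every record.

For part 4, the posterior probability of the truth opposite to the current label is a nonnegative martingale starting at $e(z)$. Apply the maximal inequality at level $1/2$. □

### B.2 Full cycles

*Proof of Theorem 3.1(a).* Suppose a state has $u\ge v$. Given $X=0$, the number of positive answers is stochastically dominated by a binomial variable with success probability $s$. The Chernoff bound, together with its mirror image for $u<v$, gives
$$P(z)e(z)=\min_x\Pr(Z_{|z|}=z,\ X=x)\le\exp\{-\Phi(n)\}.$$

Consider consecutive prices $c_{i-1}>c_i$. We have $\tau_{c_{i-1}}\le\tau_{c_i}$. If the inequality is strict, the first policy stops at a state whose index lies in $(c_i,c_{i-1}]$. It stops at $z$ with probability at most $P(z)$. Since $|a|=2$, Lemma B.1(4) yields
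$$|\Delta_{\tau_{c_i}}-\Delta_{\tau_{c_{i-1}}}|\le4\sum_{z:\ c_i<\gamma(z)\le c_{i-1}}\exp\{-\Phi(n)\}.\tag{6}$$

Let $L'=L+(K+1)\log L$. By (5), at most $M(1+y/\kappa)^K$ states have $\Phi\le y$. Hence
$$\sum_{z:\ \Phi(n)>L'}\exp\{-\Phi(n)\}\le M\sum_{j\ge0}\left(1+\frac{L'+j+1}\kappa\right)^K\exp(-L'-j)=O(\delta/L).$$
For full cycles, the left side of (6) exceeds $\delta/2$. So for small $\delta$, each of the $2N$ disjoint intervals $(c_i,c_{i-1}]$ contains the index of a state with $\Phi\le L'$.

The dilate by $L'$ of the convex body $\{\Phi\le1\}$ contains $VL'^K+O(L'^{K-1})$ lattice points. Each gives at most $M$ states. Therefore $2N\le MVL^K+O(L^{K-1}\log L)$. □

### B.3 Sign cycles under a cap

**Lemma B.2.** *Under a finite cap $T$, any $N$ sign cycles satisfy $2N\le MT^K$. If $K=2$, they satisfy $2N\le M(T+1)^2/4$.*

*Proof.* By (6), each of the $2N$ price intervals contains a positive index. A state with positive index has $|z|<T$, and there are at most $MT^K$ such states.

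Now let $K=2$, and let $\theta$ be a record's probability of answering yes. Condition on one arm if the pipeline is aware. Put
$$\beta(u,v)=\mathbb E[(2X-1)\theta^u(1-\theta)^v].$$
The sign of $\beta$ determines the Bayes guess. By (1),
$$\beta(u+1,v)-\beta(u,v+1)=\mathbb E[(2X-1)(2\theta-1)\theta^u(1-\theta)^v]\ge0.$$
Thus there is $j\in\{0,\dots,T+1\}$ such that $\beta(u,T-u)$ is nonnegative for $u\ge j$ and nonpositive for $u<j$.

Since $\beta(u,v)=\beta(u+1,v)+\beta(u,v+1)$, the guess 1 is Bayes at every state with $u\ge j$ and at all its successors. Such states have index zero. The same holds with the guess 0 when $v\ge T+1-j$. At most $j(T+1-j)\le(T+1)^2/4$ count vectors remain. □

## C ESTIMATES FOR THE REFERENCE POPULATION

For noisy records, put
$$w_x(u,v)=\mathbb E[\theta^u(1-\theta)^v\mid X=x],\qquad \Lambda=\log(w_1/w_0),\qquad \lambda=\log(t/s).$$

**Lemma C.1.** *Let $T<\infty$. In each design:*

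1. *$\Lambda(v,u)=-\Lambda(u,v)$ and $\Lambda(u+1,v)\ge\Lambda(u,v)+\lambda$.*
2. *There is a continuous function $\Psi$ on $[0,\infty)^2$, homogeneous of degree one and zero on the diagonal, with $|\Lambda(u,v)-\Psi(u,v)|\le\log\{3(u+v+1)\}$.*
3. *For every state $z$ and each $x$, noisy records contribute at least $\exp\{-\Phi(n)\}/\{24(|z|+1)^K\}$ to $\Pr(Z_{|z|}=z,\ X=x)$.*
4. *At mixed states, the index and posterior error are symmetric functions of $(u,v)$, and $e^\circ=1/(1+\exp|\Lambda|)\le(s/t)^{|u-v|}$.*
5. *If $v\ge1$, $u-v\ge h$, and $\gamma^\circ(u+1,v)>0$, then $\gamma^\circ(u,v)>\gamma^\circ(u+1,v)$.*

*Proof.* Part 1 follows from reflection and from the bounds $\theta\ge t$ on $\Theta_1$ and $\theta\le s$ on $\Theta_0$.

For part 2, let
$$\psi_x(u,v)=\max_{\theta\in\Theta_x}\log\{\theta^u(1-\theta)^v\},\qquad \Psi=\psi_1-\psi_0.$$
The maximizer $\theta^*$ is the point of $\Theta_x$ nearest to $u/(u+v)$. This gives the stated continuity and homogeneity, and reflection gives $\Psi(u,u)=0$.

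Write $m=u+v$. The points $(m\theta^*+\theta')/(m+1)$ with $\theta'\in\Theta_x$ fill a fraction $1/(m+1)$ of $\Theta_x$. At each of them, the likelihood is at least $\{m/(m+1)\}^m\ge1/3$ times its maximum. Hence
$$\frac{\exp\psi_x}{3(m+1)}\le w_x\le\exp\psi_x,\tag{7}$$
which proves part 2.

For part 3, noisy records with truth $x$ have mass at least $1/8$, even after fixing the arm in design A. Bound $\psi_x$ below by evaluating at $\theta=s$ or $\theta=t$, and use
$$\binom mu\Big(\frac um\Big)^u\Big(\frac vm\Big)^v\ge\frac1{m+1}.$$
Then (7) gives $\binom muw_x\ge\exp\{-\Phi(n)\}/\{3(m+1)^2\}$. Given $(u,v)$, the uniform priors on $\pi^0,\pi^1$ make the word counts uniform over at most $(m+1)^{K-2}$ possibilities.

For part 4, generate the sequence of meanings from $\theta$, and fill in the words from two separate streams drawn from $\pi^0$ and $\pi^1$. Given a mixed history, the unused parts of these streams are independent of $X$, $\theta$, and the future meanings. They serve only as randomization, which cannot increase (2). In design A, the arm is independent of all these variables. Symmetry and the formula for $e^\circ$ follow from reflection, Bayes' rule, and part 1.

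For part 5, put $c=\gamma^\circ(u+1,v)$. Choose a continuation that attains this index and uses only meanings. Let $f(\theta)$ be its probability of guessing 0, and let $b(\theta)\in[1,T]$ be its expected number of calls. Let $\mu_x$ be the measure $\theta^u(1-\theta)^vd\theta$ on $\Theta_x$, with total mass $|\mu_x|$. The continuation has zero net gain from $(u+1,v)$ at price $c$, so
$$\int\theta(f-cb)\,d\mu_0=\int\theta(f+cb)\,d\mu_1.$$
It follows that $s\int f\,d\mu_0\ge t\int(f+cb)\,d\mu_1$.

The same continuation is feasible from $(u,v)$. Up to a positive factor, its net gain there is
$$\int(f-cb)\,d\mu_0-\int(f+cb)\,d\mu_1\ \ge\ c\left(\frac\eta s|\mu_1|-T|\mu_0|\right).$$
This is positive because $|\mu_0|/|\mu_1|\le(s/t)^h<\eta/T$. □

## D PROOF OF THE CONSTRUCTION

### D.1 Moment arrays can be perturbed freely

Let $\nu_{d,x}$ be the unnormalized law of $Q$ among noisy records in arm $d$ with truth $x$. Only $d=1$ occurs in design C. Define the *moment array*
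$$y_{d,x}(n)=\int Q^n\,d\nu_{d,x},\qquad Q^n=\prod_rQ_r^{n_r},\qquad |n|=T.$$
Since $\sum_rQ_r=1$, the noisy mass of every event involving $D,X,R_1,\dots,R_T$ is a linear function of $y$. Indices are therefore continuous in $y$ near the reference array.

**Lemma D.1.** *Every array sufficiently close to the reference array is generated by measures $(1+p_{d,x})\nu_{d,x}$ that are positive and satisfy (1). The functions $p_{d,x}$ tend uniformly to zero as the array approaches the reference.*

*Proof.* Each reference measure has a positive density on an open subset of the simplex. No nonzero homogeneous polynomial vanishes on such a set. The Gram matrix $\int Q^nQ^{n'}d\nu_{d,x}$, indexed by $|n|=|n'|=T$, is therefore invertible. Any small change of moments is thus produced by a homogeneous polynomial $p_{d,x}$ of degree $T$ with small coefficients. Multiplying by $1+p_{d,x}$ does not enlarge the support. □

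### D.2 Proof of Proposition 5.1

Every orbit of $\iota$ in $\mathcal G$ has two elements. This is immediate in designs A and C. In design B, a fixed state would have $\omega=1/2$ and hence $\rho\le0$. Also, (4) and Lemmas B.1(3) and C.1(4) give $0<\gamma^\circ<\eta/T$ on $\mathcal G$.

**Step 1: give each pair its own index.** Write $y_d^\pm=y_{d,1}\pm y_{d,0}$. In each design, invariance under $\iota$ imposes separate linear conditions on $y^+$ and on $y^-$. The invariant arrays thus form a product $\mathcal Y^+\times\mathcal Y^-$ of linear spaces.

Near the reference array, the label $G$ at a state $z\in\mathcal G$ is constant. The gain from guessing $g$ is $(2X-1)(g-G)$. So $\gamma(z)$ is the maximum of finitely many ratios $U(y^-)/W(y^+)$ of linear forms, one for each continuation. The denominator is the integral of $Q^nb(Q)$ over noisy records, restricted to the arm of $z$ in design A. Here $b(Q)\in[1,T]$ is the expected number of further calls.

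Take $z,z'\in\mathcal G$ in different orbits, with counts $n,n'$. If their indices agree at an array near the reference, then $UW'-U'W$ vanishes there for some pair of continuations with $U\not\equiv0$.

Suppose this polynomial vanishes on all of $\mathcal Y^+\times\mathcal Y^-$. Fixing $y^-$ with $U(y^-)\ne0$ shows that $W'$ is a constant multiple of $W$ on $\mathcal Y^+$. Evaluate this identity at the array of a point mass at $Q$ plus its image under $\iota$. Any $Q$ in the open simplex may be used, because the identity holds on the whole linear space. Since $1\le b\le T$, the ratio
$$\frac{Q^{n'}+Q^{\iota n'}}{Q^n+Q^{\iota n}}\tag{8}$$
is bounded above and away from zero on the open simplex. In design A we read $\iota n=n$. We now compare orders of vanishing.

- In design A, sending one coordinate at a time to zero gives $n=n'$. This is a contradiction.
- In design B, sending $Q_r\to0$ gives $n_r=n'_r$ for each $r\ge3$. Sending $Q_1\to0$ gives $\min(n_1,n_2)=\min(n'_1,n'_2)$. Sending $Q_1=Q_2\to0$, which is possible because $K\ge3$, gives $n_1+n_2=n'_1+n'_2$. Again the orbits coincide, a contradiction.
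- In design C, sending one coordinate to zero gives $\min(u,v)=\min(u',v')$. For such a pair, Lemma C.1(4) and repeated use of Lemma C.1(5) show that the reference indices differ. They still differ at nearby arrays.

Thus, near the reference, different orbits can share an index only on the zero sets of finitely many nonzero polynomials. Choose an invariant array outside these sets and arbitrarily close to the reference. Rescale it to restore the total noisy mass. This leaves the indices of mixed states unchanged, and invariance keeps each arm's mass at $1/2$. Realize the array by Lemma D.1.

If the array is close enough and $T_0$ is large enough, the following properties hold however the pure mass of each arm is split between the two truths.

- **(P1)** Off the diagonal, the posterior strictly favors the majority meaning.
- **(P2)** States of length one and diagonal states have index above $\eta/T$. States in $\mathcal G$ have index in $(0,\eta/T)$.
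- **(P3)** Every strict inequality between reference indices of mixed states still holds.
- **(P4)** For $z\in\mathcal G$, let $d_z$ be its more probable arm in the reference population. Let $F$ be the event that the counts reach the diagonal after $z$ and by time $T$. Then
$$r(u,v)P(z)\{\gamma(z)-2\Pr(D\ne d_z,\ F\mid z)\}>\delta.$$

Property (P1) holds for noisy records by Lemma C.1(1) and continuity. Pure records only reinforce the majority meaning. Property (P3) follows from continuity.

For (P2), Lemma C.1(3) and (5) give $e(z)\ge s/(48\cdot2^K)$ at length one for nearby arrays. Lemma B.1(3) then bounds these indices below by a positive constant once $T$ is large. A diagonal state has a call left because $T$ is odd. Guessing the meaning of that call gives $\gamma(z)\ge e(z)-s$, which is close to $\eta/2$.

For (P4), consider first the reference population. In design B, the arm is a function of $(\pi^0,\pi^1)$, so it is independent of $F$ given $z$. In designs A and C, the state determines the arm. In all cases, Lemma B.1(4) gives $\Pr(D\ne d_z,F\mid z)\le2\omega(z)e^\circ(u,v)$. Now use $\rho(z)>\delta$ and continuity.

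**Step 2: choose the prices and insert the effect.** Put $N=|\mathcal G|/2$. Let $c_1>c_3>\dots>c_{2N-1}$ be the indices of the $N$ orbits. Choose interlacing prices $c_0,c_2,\dots,c_{2N}$ in $(0,\eta/T)$ that are not the index of any state.

Within arm $d$, increase the share of pure positive records by $\zeta+(2d-1)\delta/2$, and decrease the share of pure negative records by the same amount. In designs B and C, take $\zeta=0$. The pooled population is then unchanged, and so are all indices.

In design A we must choose $\zeta$. The shift affects only the indices of unanimous states. Fix a unanimous count vector of length below $T$ and a selected price. Every continuation has a strictly negative net gain on the pure records reaching that vector, since their label is already correct. The best unnormalized net gain is therefore continuous and strictly monotone in the shift. It vanishes for at most one shift.

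There are at most $T^K$ such vectors and at most $3T^K$ prices. This gives at most $3T^{2K}$ exceptional shifts. Because $3\delta T^{2K}<1/4$, we can choose $\zeta\in[-1/8,1/8]$ so that $[\zeta-\delta/2,\zeta+\delta/2]$ contains none of them.

In every design, the sign of $\gamma(z)-c_i$ is now invariant under $\iota$. It is never zero for even $i$.

Consider any rule that stops on first entering an invariant set of states and never stops on the diagonal. Without the terms $\pm\delta/2$ in the shift, its effect is zero by symmetry. Indeed, in designs A and B the map $\iota$ negates $a$ and preserves the label. In design C it preserves $a$ and complements the label, and $\mathbb Ea=0$. Pure records are always labeled correctly, so the terms $\pm\delta/2$ add exactly $\delta$. The same argument applies to $X$. Using (P2), we obtain
$$\Delta^*=\Delta_1=\Delta_{\tau_{c_i}}=\delta\qquad(0\le i\le2N).$$
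At even prices, $\tau_{c_i}$ is the only optimal policy.

**Step 3: find a negative optimum at each odd price.** Let $c=\gamma(z)$ with $z\in\mathcal G$. Let $\tau^z$ continue when the index exceeds $c$ and also at $z$. By Lemma B.1(1), it is optimal. It differs from $\tau_c$ only when $\tau_c$ stops at $z$.

All orderings of a count vector are equally likely. By (P2) and (P3), the policy $\tau_c$ follows every admissible ordering to its end. So it stops at $z$ with probability at least $r(u,v)P(z)$.

Both policies are optimal, so the conditional gain in accuracy from continuing at $z$ equals $c\,\mathbb E[\sigma\mid z]\ge c$. The released label therefore changes with conditional probability at least $c$. All these changes have the same direction, and by (P1) each implies $F$. Hence
$$|\Delta_{\tau^z}-\delta|\ge2r(u,v)P(z)\{c-2\Pr(D\ne d_z,\ F\mid z)\}>2\delta.$$
By symmetry, $\tau^{\iota z}$ has the opposite displacement. One of these two optimal policies has effect below $-\delta$.

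**Step 4: make every optimum choose the smallest effect.** For each arm containing noisy records, define $\phi(d,n)$ on vectors with $|n|=T$ as follows. It equals $-2(2d-1)$ when $n$ is mixed, zero when all answers are negative, and a constant $\phi_d$ when all answers are positive. Choose $\phi_d$ so that $\phi$ has mean zero over the noisy records of arm $d$.

For a small $\alpha>0$, use Lemma D.1 to make the change
$$y_{d,1}\mapsto y_{d,1}+\tfrac\alpha2\phi\,y_d^+,\qquad y_{d,0}\mapsto y_{d,0}-\tfrac\alpha2\phi\,y_d^+.\tag{9}$$
This preserves the law of $(D,R_1,\dots,R_T)$ and the prevalence of $X$ in each arm. For small $\alpha$ it also preserves (P1) and (P2). In particular, $\Delta_1=\Delta^*=\delta$ still holds.

Let $\Pi$ be the finite set of nonrandomized policies that never stop on the diagonal. By (P2), every optimum at a selected price is a mixture of optimal members of $\Pi$, both before and after (9). Members of $\Pi$ release the majority meaning, so their effects and costs are unchanged.

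Accuracy equals $\Pr(X=0)+\mathbb E[(2X-1)G_\tau]$. The change (9) therefore adds $\alpha\,\mathbb E[\phi\,G_\tau;\ \text{noisy}]$ to it. When all $T$ answers have the same meaning, $G_\tau$ does not depend on the policy. Otherwise the record is noisy and $\phi=-a$. Thus
$$J_c^{\rm new}(\tau)=J_c(\tau)-\alpha\Delta_\tau+\text{constant}\qquad(\tau\in\Pi).$$

There are finitely many policies and prices. For small $\alpha$, the new maximizers at each selected price are therefore exactly the old maximizers with the smallest effect. By Steps 2 and 3, this effect is $\delta$ at even prices and below $-\delta$ at odd prices. Lemma B.1(2) gives strictly increasing accuracy.

**Step 5: reduce to finitely many types.** Richter's theorem (1957) states that the expectations of finitely many integrable functions can be matched by a finitely supported probability law, with support inside any given set of probability one. Apply it to the law of $(X,Q)$ and the functions
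$$\Pr(D=d\mid X,Q)\,\mathbf 1\{X=x\}\,Q^n,\qquad |n|=T.$$
Keep the treatment probabilities of the retained types. The law of $(D,X,R_1,\dots,R_T)$ is unchanged, and (1) still holds.

In design A, the two pure types have imbalance $\delta/\{2(1/4\pm\zeta)\}\le4\delta$. By Lemma D.1, the imbalance of the noisy types is also at most $4\delta$ if the perturbations are small enough. □

## E ATTAINING THE BOUNDS

### E.1 Almost every plausible count vector can be used

*Proof of Theorem 3.1(b).* Fix a small $\varepsilon>0$. All estimates below hold for large $L$, uniformly over the states considered. Let $T$ be the least odd integer with
$$T\ge\frac L\kappa+\frac{2L\log(1/s)}{\kappa^2}.$$
Then $T\ge T_0$, $\delta<T^{-2K}/12$, and $h=O(\log L)$.

By (5) and Lemma C.1(3), a mixed state of length at most $L/\kappa$ has
$$e^\circ\ge\frac{\exp\{-L\log(1/s)/\kappa\}}{24(T+1)^K}.$$
Lemma B.1(3) therefore applies with $\ell=T-|z|$. At all these states,
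$$e^\circ/(2T)\le\gamma^\circ\le e^\circ.\tag{10}$$

Let $\mathcal G$ consist of the mixed states with
$$\Phi(n)\le(1-\varepsilon)L,\qquad |u-v|\ge2\varepsilon L.$$
In design B, also require $|n_1-n_2|\ge\varepsilon L$. This set is invariant, and its states have length at most $L/\kappa$. Counting lattice points gives $|\mathcal G|=M(V_\varepsilon+o(1))L^K$, where $V_\varepsilon\to V$ as $\varepsilon\downarrow0$. It remains to prove $\rho(z)>\delta$ on $\mathcal G$.

**Many orderings are admissible.** By symmetry, assume $u>v$. Put $j=\lfloor\varepsilon L\rfloor$. Consider the orderings of meanings with three properties:

1. The last $j$ entries are positive.
2. The first two entries differ.
3. Every prefix of length at most $u+v-j$ is within $L^{2/3}$, in each coordinate, of a point on the segment from $(0,0)$ to $(u-j,v)$.

A uniformly random ordering has the first property with probability at least $2^{-j}$, since $u-j\ge v$. Given this, the remaining entries are uniformly ordered, and the second property has probability at least $1/T$.

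Hoeffding's inequality for sampling without replacement (1963) bounds the probability of a deviation $y$ in a count from $i$ draws by $2\exp(-2y^2/i)$. So the third property fails with conditional probability at most $2T\exp(-2L^{4/3}/T)=o(1/T)$. The three properties therefore hold for a fraction at least $2^{-j}/(2T)$ of the orderings.

We check that these orderings are admissible. Let $(u',v')$ be a prefix of length between 2 and $u+v-j$. The function $\Psi$ is homogeneous and uniformly continuous on compact sets. Hence $|\Psi(u',v')|\le|\Psi(u-j,v)|+o(L)$. Parts 1 and 2 of Lemma C.1 give
$$|\Lambda(u',v')|\le\Lambda(u-j,v)+o(L)\le\Lambda(u,v)-\varepsilon\lambda L+o(L).$$
Thus $e^\circ(u',v')>2Te^\circ(u,v)$, and (10) gives $\gamma^\circ(u',v')>\gamma^\circ(u,v)$.

The remaining proper prefixes have the form $(u',v)$ with $u-j\le u'<u$. They satisfy $u'-v\ge\varepsilon L\ge h$. Since $\gamma^\circ(u,v)>0$, repeated use of Lemma C.1(5) gives the same strict inequality. We conclude that
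$$r(u,v)\ge2^{-\varepsilon L}/(2T).\tag{11}$$

**The state nearly determines the arm.** Only design B needs an argument. There the posterior law of $Q_1/(Q_1+Q_2)$ is $\mathrm{Beta}(n_1+1,n_2+1)$. If $n_1>n_2$, then
$$\omega(z)=\Pr\{\mathrm{Bin}(n_1+n_2+1,\tfrac12)\ge n_1+1\}\le\exp\{-\varepsilon^2L^2/(2T)\}\le\frac1{16T}.$$
The case $n_1<n_2$ is symmetric.

**The displacement is large enough.** Combining this bound with (4), (10), (11), and Lemma C.1(3) gives
$$\rho(z)\ge\frac{2^{-\varepsilon L}}{2T}\cdot\frac{P(z)e^\circ(u,v)}{4T}\ge\delta\cdot\frac{\exp\{(1-\log2)\varepsilon L\}}{192\,T^2(T+1)^K}>\delta.$$
Proposition 5.1 now gives $M(V_\varepsilon+o(1))L^K/2$ full cycles with all the stated properties. Let $\varepsilon$ tend to zero sufficiently slowly. □

### E.2 Limited imbalance

*Proof of Corollary 3.2.* For aware pipelines, Theorem 3.1(a) gives the upper bound. Design A attains it with imbalance at most $4\delta$.

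For blind pipelines, $D$ is independent of the answers given $(X,Q)$. In every contrast we may therefore replace $a$ by $\mathbb E[a\mid X,Q]$, whose absolute value is at most $2\xi$. This multiplies the right side of (6) by $\xi$. The rest of the upper bound proof applies with $\delta/\xi$ in place of $\delta$.

Conversely, take the blind population of Theorem 3.1(b) with true effect $\delta/\xi$. With probability $1-\xi$, replace $D$ by an independent fair bit. The imbalance is now at most $\xi$. The joint law of truth and answers is unchanged, and so are the optimal policies. Every true or released effect is multiplied by $\xi$. □

### E.3 The minimum cap

*Proof of Theorem 4.1.* Lemma B.2 gives both lower bounds on $T_M(N)$. Theorem 3.1(b), with $L$ a sufficiently large multiple of $N^{1/K}$, gives $T_M(N)=O(N^{1/K})$.

For $K=2$, use design A or C. Fix a small $\varepsilon>0$ and a large odd $T$. Let $\mathcal G$ consist of the states with
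$$1\le u,v\le(1/2-\varepsilon)T,\qquad |u-v|\ge\varepsilon T.$$
Take such a state, and assume by symmetry that $u>v$. A run of negative answers reaches $(u,u+1)$ within the cap. There the opposite label is strictly better, so $\gamma^\circ(u,v)>0$.

Consider the ordering that alternates until $(v,v)$ and is positive afterward. By Lemma C.1(2), a mixed prefix with $|u'-v'|<h=O(\log T)$ has $e^\circ=\exp\{-o(T)\}$. At least $2\varepsilon T$ calls remain, so Lemma B.1(3) gives it index $\exp\{-o(T)\}$. This exceeds $(s/t)^{\varepsilon T}\ge\gamma^\circ(u,v)$. Lemma C.1(5) covers all other proper prefixes of length at least two. The ordering is therefore admissible.

Since $\omega=0$, we have $\rho>0$ throughout $\mathcal G$. For sufficiently small $\delta$, Proposition 5.1 gives
$$|\mathcal G|/2\ge M\{1/8-O(\varepsilon)\}T^2$$
full cycles, with finitely many types and a valid first call. Letting $\varepsilon\downarrow0$ gives $T_M(N)\le(1+o(1))\sqrt{8N/M}$. □

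## F LIMITATIONS

**Narrow windows are necessary at these counts.** Let $\Delta^*=\delta$ and $\ell=\lceil\kappa^{-1}\log(4/\delta)\rceil$. Suppose $T\ge\ell$, as in Theorem 3.1(b). Comparison with $\ell$ fixed calls shows that every optimum at price $c$ has error at most $\delta/4+c\ell$. A negative effect requires error above $\delta/2$, and hence $c>\delta/(4\ell)$. At prices above $1/2$, every optimum stops immediately.

The negative windows of $N$ cycles are therefore disjoint subsets of a price range of logarithmic length $O(L)$. Their average logarithmic width is $O(L/N)$. At the maximal count this is $O(L^{1-K})$. We do not show that our examples attain this width.

**Cases not settled here.** Theorem 3.1 does not bound sign changes of arbitrarily small amplitude, although Theorem 4.1 does so under a finite cap. The leading constant of $T_M(N)$ for $K\ge3$ remains open. The number of record types in our examples may grow with $N$. Further observed covariates, estimated posteriors, and dependent calls lie outside the model.
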